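# Strong Gaussian Approximation for Many Spillover Effects in Randomized Experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** I study joint inference on the average outcomes that define direct and spillover effects when the number $K$ of effective treatment assignments grows with the sample. Vazquez-Bare (2023) shows that the cell means are uniformly consistent and individually asymptotically normal. He assumes independence within groups, a correct treatment rule, six moments and a polynomial bound on $K$. I show that the entire vector of winsorized cell means can be coupled with a Gaussian vector, with uniform error of order $(\log K/M)^{1-1/p}$. Here $M$ is the smallest effective cell size and outcomes have $p$ moments, $2<p<\infty$. The result allows arbitrary dependence within groups and a misspecified rule, and the error vanishes whenever $\log K/M\to0$. The rate is minimax optimal, and a wild cluster bootstrap attains it as well. The proof rests on a coupling inequality for sums of independent vectors that does not involve the dimension.

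## 1 Introduction

When treating one member of a household, classroom or village can affect the others, an experiment has one average outcome for each combination of own and peers' treatments. Many questions, such as whether spillovers are linear in the number of treated peers, involve all of these averages at once. Answering them requires the joint distribution of a long vector of estimators, computed from outcomes that are often correlated within groups.

The starting point is Theorem 4 of Vazquez-Bare (2023), hereafter VB. It considers $G$ independent groups of size $n+1$ and $K$ effective assignments, the least likely of which has probability $\underline\pi$. It assumes that potential outcomes are independent within groups, that the posited treatment rule is at least as fine as the true one, that variances are bounded below and sixth moments above, and that

$$
\frac{\log K}{G\underline\pi}\to0,\qquad K=O\big(G(n+1)\underline\pi\big). \tag{1}
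$$

It gives the uniform rate $\{\log K/(G(n+1)\underline\pi)\}^{1/2}$ for the cell means and a normal approximation for each cell mean separately.

This paper makes three contributions. First, Theorem 1 approximates the whole vector of estimation errors by a single Gaussian vector, uniformly over cells. Of the conditions above it keeps only the first part of (1) and $p>2$ moments. Unbounded outcomes are winsorized, and for bounded outcomes the estimator is the ordinary cell mean. With independent units, VB's rate of convergence is retained.

Second, Theorem 2 shows that for every finite $p$ no estimator has a remainder of smaller order. Theorem 3 shows that a wild cluster bootstrap reproduces the Gaussian vector to the same order.

Third, Theorem 4 gives the inequality behind these results. A sum of independent centered vectors in the Euclidean unit ball can be coupled with a Gaussian vector so that the error in each direction has an exponential tail. The constants depend on neither the dimension nor the covariance matrix.

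This paper is related to the literature on inference under interference and with clustered data. Hudgens and Halloran (2008) study aggregate effects, Hansen and Lee (2019) allow large clusters with a fixed number of parameters, and Kandiros, Harshaw and Sävje (2026) develop a design-based minimax theory for network experiments. My focus is the joint law of a growing number of estimators.

A second literature approximates the probabilities of high-dimensional rectangles. See Chernozhukov, Chetverikov and Kato (2017) and, for recent sharp bounds, Chernozhukov and Chetverikov (2026) and Su and Zhao (2026). The use of winsorization for this purpose is not new (Kock and Preinerstorfer, 2025). These results cover simultaneous confidence intervals, sometimes under weaker conditions than mine, but they do not couple the vectors. Remark 2 gives an experiment in which rectangles are well approximated and no accurate coupling of the cell means exists.

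The closest probabilistic results are the couplings of Yurinskii (1978), Zaitsev (1987), Zhai (2018), Bonis (2020), Eldan, Mikulincer and Zhai (2020), and Cattaneo, Masini and Underwood (2025). In the present problem their bounds grow polynomially with $K$. With bounded outcomes and arbitrary dependence within groups, the bound of Eldan, Mikulincer and Zhai and the bound of Theorem 1 give, respectively, remainders of order

$$
\frac{\sqrt{K\,\log G}}{G\underline\pi}\qquad\text{and}\qquad\frac{\sqrt{\log K\,\log G}}{G\underline\pi}.
$$

I am not aware of an earlier coupling with logarithmic dependence on $K$ in this generality. With independent units, one could apply scalar couplings in the tradition of Komlós, Major and Tusnády (1975) cell by cell. The difficulty lies in the dependence across cells.

Section 2 introduces the model, Section 3 states the results, and Section 4 discusses their limits. All proofs of theorems and corollaries are in the appendices.

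## 2 Setup

### 2.1 Notation and parameters of interest

Unit $i=1,\dots,n+1$ of group $g=1,\dots,G$ has outcome $Y_{ig}$, binary treatment $D_{ig}$ and peers' treatments $\mathbf D_{(i)g}$. The researcher chooses a treatment rule $h$. The effective assignment $\mathbf A_{ig}=(D_{ig},h(\mathbf D_{(i)g}))$ takes values in a set $\mathcal A$ of $K\ge2$ cells. Write

$$
\mathbb 1_{ig}(a)=\mathbb 1(\mathbf A_{ig}=a),\qquad N(a)=\sum_{g,i}\mathbb 1_{ig}(a),\qquad \bar N(a)=\mathbb E[N(a)]>0 .
$$

The outcome distribution $F_a$ in cell $a$ is defined by

$$
\int\phi\,dF_a=\frac{1}{\bar N(a)}\,\mathbb E\Big[\sum_{g,i}\phi(Y_{ig})\mathbb 1_{ig}(a)\Big].
$$

Its mean is $\mu(a)$ and its variance is $\sigma^2(a)$. Under random assignment and a correct rule, $\mu(a)$ is an average potential outcome, and direct and spillover effects are differences of these means. Under a misspecified rule, $\mu(a)$ is a weighted average of average potential outcomes (VB, Lemma 1).

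Partition the units into clusters $\mathcal C_1,\dots,\mathcal C_J$. In the leading cases a cluster is a single unit or a whole group. The weight and score of cluster $j$ in cell $a$ are

$$
w_j(a)=\frac1{\bar N(a)}\sum_{(i,g)\in\mathcal C_j}\mathbb 1_{ig}(a),\qquad
X_j(a)=\frac1{\bar N(a)}\sum_{(i,g)\in\mathcal C_j}(Y_{ig}-\mu(a))\mathbb 1_{ig}(a).
$$

Let $X_j=(X_j(a))_{a\in\mathcal A}$ and $\Omega=\sum_j\mathbb V[X_j]$. The matrix $\Omega$ may be singular.

**Assumption 1 (Sampling).** *(a) The data $(Y_{ig},\mathbf A_{ig})_{(i,g)\in\mathcal C_j}$ are independent across $j$. (b) $\mathbb E[X_j]=0$ for each $j$.*

**Assumption 2 (Moments).** *For some $p\in(2,\infty]$ and $b>0$, $(\int|y|^p\,dF_a)^{1/p}\le b$ for every $a$. For $p=\infty$, this means that outcomes are bounded by $b$ in absolute value.*

Part (b) of Assumption 1 is used only for the bootstrap. Throughout, $|\cdot|$ is the Euclidean norm, $C$ denotes constants that depend only on $p$, and $1/\infty=0$. In asymptotic statements, $p$ and $b$ are fixed and everything else may vary.

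### 2.2 Effective sample sizes

**Definition 1.** *Positive constants $M(a)$, $a\in\mathcal A$, are effective sample sizes if*

$$
\sum_{a\in\mathcal A}M(a)^2\,w_j(a)^2\le1\quad\text{almost surely, for every } j. \tag{2}
$$

This condition involves only the clusters and the assignment mechanism.

**Example 1 (Independent units).** Under VB's Assumptions 1 and 2, the outcomes are independent given the assignments, and a unit in cell $a$ has law $F_a$. Condition on the assignments and let each unit be a cluster. If no cell is empty, Assumption 1 holds with $\bar N(a)=N(a)$. We can take $M(a)=N(a)$, and $\Omega=\operatorname{diag}(\sigma^2(a)/N(a))$. $\square$

**Example 2 (Arbitrary dependence and misspecification).** Assume only that the groups are i.i.d., and let each group be a cluster. Assumption 1 holds by the definition of $\mu(a)$. Let $\pi(a)=\bar N(a)/(G(n+1))$ and $\underline\pi=\min_a\pi(a)$. Then $M(a)=G\pi(a)$ satisfies (2), because the numbers $M(a)w_g(a)$ are the fractions of group $g$ in each cell and sum to one. $\square$

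**Example 3 (Exchangeability).** In Example 2, let $h$ count treated peers, and let $q_t$ be the probability that a group has $t$ treated units. Cell $(d,s)$ is occupied exactly by the groups with $d+s$ treated units, each of which has weight $1/(Gq_{d+s})$. A group occupies at most two cells, so $M(d,s)=Gq_{d+s}/\sqrt2$ also satisfies (2). $\square$

## 3 Estimation and inference

Fix effective sample sizes and define

$$
\rho(a)=\frac{\log K}{M(a)},\qquad \underline M=\min_aM(a),\qquad \bar\rho=\frac{\log K}{\underline M},\qquad \tau(a)=b\,\rho(a)^{-1/p}.
$$

Let $\psi_a(y)=\max\{-\tau(a),\min\{y,\tau(a)\}\}$. The ordinary and winsorized cell means are

$$
\hat\mu(a)=\frac{\sum_{g,i}Y_{ig}\mathbb 1_{ig}(a)}{N(a)},\qquad
\tilde\mu(a)=\frac{\sum_{g,i}\psi_a(Y_{ig})\mathbb 1_{ig}(a)}{N(a)},
$$

with $0/0=0$. They coincide when $p=\infty$. The size of the remainder will be

$$
\delta(a)=\begin{cases}\rho(a)^{1-1/p}&\text{if }p<\infty,\\[2pt] \rho(a)\sqrt{1+\log(2+M(a))/\log K}&\text{if }p=\infty.\end{cases}
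$$

**Theorem 1 (Consistency and strong approximation).** *Suppose Assumptions 1(a) and 2 hold and $\bar\rho\le1$. On an extension of the probability space there is a vector $Z\sim\mathcal N(0,\Omega)$ such that, for every $t\ge2$, with probability at least $1-CK^{1-t}$, simultaneously for all $a\in\mathcal A$,*

$$
|\tilde\mu(a)-\mu(a)|\le Cbt^2\sqrt{\rho(a)},\qquad
|\tilde\mu(a)-\mu(a)-Z(a)|\le Cbt^2\,\delta(a). \tag{3}
$$

*If $p<\infty$ and $\bar\rho\to0$, then also $\max_a|\hat\mu(a)-\tilde\mu(a)|/\delta(a)=O_{\mathbb P}(K^{1/p})$.*

Whenever $\bar\rho\to0$, we have $\max_a\delta(a)/\sqrt{\rho(a)}\to0$, so the remainder is negligible relative to the uniform rate. The next result restates the theorem in VB's terms.

**Corollary 1 (Comparison with VB).** *Suppose the groups are i.i.d., Assumption 2 holds with $p<\infty$, and $\log K/(G\underline\pi)\to0$. Let $\underline N=G(n+1)\underline\pi$.*

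*(a) In Example 2, with $r=\log K/(G\underline\pi)$,*

$$
\max_a|\tilde\mu(a)-\mu(a)|=O_{\mathbb P}(r^{1/2}),\qquad \max_a|\tilde\mu(a)-\mu(a)-Z(a)|=O_{\mathbb P}(r^{1-1/p}).
$$

*(b) In Example 1, the same bounds hold with $r=\log K/\underline N$, where $Z$ is Gaussian given the assignments.*

*(c) Under all the conditions of VB's Theorem 4, there are independent standard normal variables $\zeta_a$ such that*

$$
\max_a\left|\frac{\sqrt{N(a)}\,(\hat\mu(a)-\mu(a))}{\sigma(a)}-\zeta_a\right|=O_{\mathbb P}\big(\underline N^{-1/6}\log\underline N\big).
$$

**Remark 1 (Standard errors and variances).** Suppose $M(a)\Omega_{aa}$ is bounded away from zero. This holds in Example 1 under VB's variance bound, and in Example 3 when outcomes contain an independent additive group shock with variance bounded below. The remainder is then uniformly negligible relative to the individual standard errors as soon as

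$$
\underline M/(\log K)^{(2p-2)/(p-2)}\to\infty .
$$

The exponent is $5/2$ with six moments and $2$ with bounded outcomes. If $p>4$, applying Theorem 1 also to $Y_{ig}^2$, with $p/2$ moments, yields an estimator of $\sigma^2(a)$ with uniform rate $\sqrt{\bar\rho}$. $\square$

### 3.1 Optimality

Let $J(a)=\sum_j\mathbb P[w_j(a)>0]$ be the expected number of clusters that occupy cell $a$.

**Theorem 2 (Lower bound).** *Fix $\gamma\in(0,1]$. There are $c>0$ and $K_0$, depending only on $\gamma$ and $p$, with the following property. Take any clusters, any assignment mechanism that is independent across them, and effective sample sizes with $\bar\rho\le1$. Suppose that $K\ge K_0$ and that at least $K^\gamma$ cells satisfy $J(a)\le\underline M/\gamma$.*

*Then, for every estimator $\check\mu$, there is a correctly specified outcome model satisfying Assumptions 1 and 2 such that, under every coupling of the data with $Z\sim\mathcal N(0,\Omega)$,*

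$$
\mathbb P\Big[\max_a|\check\mu(a)-\mu(a)-Z(a)|\ge c\,b\,\bar\rho^{\,1-1/p}\Big]\ge\frac14 .
$$

In Example 1, the hypothesis says that $K^\gamma$ cells are comparable in size to the smallest one. In Example 2, it holds for VB's two-stage design. For odd $n+1$, that design has $q_{n+1}=q_0=\underline\pi$ and $q_t=(n+1)q_0/\min\{t,n+1-t\}$ for the other values of $t$. About half of the cells therefore satisfy $J(a)\le4G\underline\pi$.

For these designs the remainder in Theorem 1 is minimax optimal for every finite $p$. For $p=\infty$ it is optimal when $\log\underline M=O(\log K)$.

**Remark 2 (Groups that occupy many cells).** The sum in (2) cannot be replaced by a maximum. The following example adapts the lattice argument of Zhai (2018).

Place $n+1=K=2^{k+1}$ units on a circle, and let $h$ record the treatments of the next $k$ units. Assign each group a random rotation of a de Bruijn cycle, so that it has exactly one unit in each cell. Then $\underline\pi=1/K$, and (2) holds with $M(a)=G/\sqrt K$. Let the units of a group share one vector of potential outcomes: a uniformly chosen column of a $K\times K$ Hadamard matrix $\mathsf H$, with a random sign. Then $\mu=0$ and $\Omega=I/G$.

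Now $G\mathsf H^{-1}\hat\mu\in\mathbb Z^K$, whereas $G\mathsf H^{-1}Z\sim\mathcal N(0,(G/K)I)$. If $G\ge K\to\infty$, the latter vector is at distance at least $c\sqrt K$ from $\mathbb Z^K$ with probability tending to one, for an absolute $c>0$. Since $\mathsf H/\sqrt K$ is orthogonal, on this event every coupling has

$$
\max_a|\hat\mu(a)-Z(a)|\ge\frac{c\sqrt K}{G}=\frac{c}{\sqrt G}\cdot\frac1{\sqrt{G\underline\pi}} .
$$

The remainder can thus be negligible relative to the standard error $G^{-1/2}$ only if $G\underline\pi\to\infty$. In contrast, the central limit theorem for rectangles already applies at $G=K$. $\square$

### 3.2 Bootstrap approximation

Draw independent standard normal variables $e_1,\dots,e_J$, independently of the data, and set

$$
Z^*(a)=\frac1{N(a)}\sum_je_j\sum_{(i,g)\in\mathcal C_j}\big(\psi_a(Y_{ig})-\tilde\mu(a)\big)\mathbb 1_{ig}(a).
$$

**Theorem 3 (Wild cluster bootstrap).** *Suppose Assumptions 1 and 2 hold and $\bar\rho\to0$. There is a vector $Z^\circ\sim\mathcal N(0,\Omega)$, independent of the data, such that*

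$$
\max_a\frac{|Z^*(a)-Z^\circ(a)|}{\rho(a)^{1-1/p}}=O_{\mathbb P}(1).
$$

VB's Theorem 5 treats one cell at a time. Theorems 1 and 3 cover every Lipschitz statistic of the full vector.

**Corollary 2 (Critical values).** *Under the conditions of Theorem 3, let $\|z\|=\max_a|z(a)|/s(a)$ for positive constants $s(a)$. Let $\Psi$ be 1-Lipschitz for this norm. Fix $\alpha\in(0,1)$, and let $c^*$ be the $(1-\alpha)$-quantile of $\Psi(Z^*)$ given the data. If $\eta/\|\delta\|\to\infty$, then*

$$
\mathbb P[\Psi(\tilde\mu-\mu)\le c^*-\eta]-o(1)\ \le\ 1-\alpha\ \le\ \mathbb P[\Psi(\tilde\mu-\mu)\le c^*+\eta]+o(1).
$$

For example, taking $\Psi$ to be the distance to the subspace of linear-in-means response functions gives a specification test. Taking the $k$-th largest value of $|z(a)|/s(a)$ gives a band that misses fewer than $k$ cells, for any $k$.

### 3.3 A coupling inequality

**Theorem 4 (Dimension-free coupling).** *Let $\xi_1,\dots,\xi_J$ be independent centered vectors in $\mathbb R^K$ with $|\xi_j|\le1$. Let $S=\sum_j\xi_j$ and $\Sigma=\mathbb V[S]$. There is a single coupling of $S$ with $Z\sim\mathcal N(0,\Sigma)$ such that, for every unit vector $u$ and every $x>0$,*

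$$
\mathbb P\Big[|u^\top(S-Z)|>80\sqrt{x\,\{x+\log(2+v)\}}\Big]\le4e^{-x},
$$

*where*

$$
v=\min\Big\{u^\top\Sigma u,\ \inf_{2<q<\infty}q^{q/2}\sum_j\mathbb E|\xi_j|^q\Big\}.
$$

The proof begins as in Eldan, Mikulincer and Zhai (2020). Each summand is embedded in a martingale whose volatility is a projection, and the random covariance rate of the sum is compared with its mean. They make this comparison through matrix square roots and control the total squared error.

I instead represent $\mathcal N(0,B)$ as $\int_0^\infty B(B+rI)^{-1}dW_r$, with $W$ a Brownian motion. This is the stochastic localization of Eldan (2013) applied to a Gaussian law; Alberts, Xu and Ye (2025) study couplings that drive two localizations by the same noise. The new steps are a concentration bound for this representation in each direction (Lemma 2) and a decomposition over time that preserves its exponential tail.

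## 4 Discussion

The first condition in (1) is enough for a Gaussian approximation to the entire estimated response function, whatever the dependence within groups and whether or not the rule is correct. In this approximation, dependence changes the covariance matrix and the effective sample size.

The results have three limits. First, they do not sharpen VB's Berry–Esseen bound for a single cell. Second, with unbounded outcomes the winsorization level uses $b$ and $p$. Third, the lower bound uses outcomes with small variance, so it does not settle the optimal remainder when variances are bounded below. I also do not know whether $\log(2+v)$ can be removed from Theorem 4. Removing it would close the gap that remains for bounded outcomes when $K$ grows more slowly than every power of $\underline M$.

## Appendix A: Technical Lemmas

I use Bernstein's inequality in a separable Hilbert space, which follows from Pinelis (1994, Theorem 3.4). If $\zeta_j$ are independent and centered, $\|\zeta_j\|\le\beta$ and $\sum_j\mathbb E\|\zeta_j\|^2\le s^2$, then

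$$
\mathbb P\Big[\Big\|\sum_j\zeta_j\Big\|>s\sqrt{2x}+\tfrac23\beta x\Big]\le2e^{-x},\qquad x>0. \tag{4}
$$

For positive semidefinite matrices $B,\bar B$ and a unit vector $u$, define

$$
f_r(B)=B(B+rI)^{-1},\qquad d_u(B,\bar B)^2=\int_0^\infty\big|(f_r(B)-f_r(\bar B))u\big|^2\,dr .
$$

As an $L^2$ distance, $d_u$ satisfies the triangle inequality.

**Lemma 1.** *Let $H=\int_0^\infty f_r(\bar B)f_r(B)\,dr$. Then*

$$
\begin{pmatrix}B&H^\top\\H&\bar B\end{pmatrix}\succeq0,\qquad u^\top(B+\bar B-H-H^\top)u=d_u(B,\bar B)^2 .
$$

*In particular, $d_u(B,0)^2=u^\top Bu$.*

**Lemma 2.** *Let $B_1,\dots,B_J$ be independent random matrices with $0\preceq B_j\preceq\beta I$. Let $B=\sum_jB_j$ and $\bar B=\mathbb E[B]$. For every unit vector $u$ and every $x>0$,*

$$
\mathbb P\big[d_u(B,\bar B)^2>10\beta x\big]\le2e^{-x},\qquad \mathbb E\exp\Big(\frac{d_u(B,\bar B)^2}{30\beta}\Big)\le2 .
$$

## Appendix B: Proofs of Main Results

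Theorem 4 is proved first because Theorem 1 uses it.

### Proof of Theorem 4

*Step 1: reduction to finite support.* Replace each $\xi_j$ by its conditional expectation given a finite partition of the ball, with mesh tending to zero. The new vectors are independent, centered and in the ball, and they converge to $\xi_j$ in $L^2$. By Jensen's inequality, $v$ does not increase.

If the theorem holds for these vectors, the resulting couplings form a tight sequence. Any subsequential limit has the required marginals. It also satisfies all the tail bounds, because the events involved are open. So assume that the supports are finite.

*Step 2: embedding.* The centered laws on a given finite set form a polytope. An extreme point has affinely independent support, since an affine dependence would allow its weights to be perturbed in both directions. Hence the law of $\xi_j$ is a finite mixture of centered laws, each supported on the vertices of a simplex.

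Independently for each $j$, draw such a simplex at time zero and take a standard Brownian motion $W_j$ in $\mathbb R^K$. Start at the origin and follow the projection of $W_j$ onto the directions of the simplex until reaching its relative boundary. Continue in the same way inside the smallest face containing the current point. After at most $K$ stages the process reaches a vertex, at a finite time $T_j$, and stays there. Thus

$$
\xi_j(t)=\int_0^tP_j(s)\,dW_j(s),
$$

where the orthogonal projections $P_j(s)$ decrease in $s$ and vanish exactly when $s\ge T_j$.

Given the simplex, this is a bounded martingale that starts at zero and ends at a vertex. Barycentric coordinates are unique, so $\xi_j(\infty)$ has the law of $\xi_j$. Identify the two.

Let $\mathcal F_s$ be generated by the simplices and the $W_j$ up to time $s$. The process $|\xi_j(t)|^2-\int_0^t\operatorname{tr}P_j(s)\,ds$ is a martingale, and $\operatorname{tr}P_j\ge1$ before $T_j$. Therefore

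$$
\mathbb E[(T_j-s)_+\mid\mathcal F_s]\le\mathbb E[|\xi_j|^2\mid\mathcal F_s]\,\mathbb 1(T_j>s)\le\mathbb 1(T_j>s). \tag{5}
$$

Markov's inequality and iteration give

$$
\mathbb P[T_j>s+2l\mid\mathcal F_s]\le2^{-l},\qquad l=0,1,2,\dots \tag{6}
$$

For $\nu>1$, (5) also gives

$$
\mathbb E[T_j^\nu]=\nu(\nu-1)\int_0^\infty s^{\nu-2}\,\mathbb E(T_j-s)_+\,ds\le\nu\,\mathbb E\big[|\xi_j|^2T_j^{\nu-1}\big].
$$

These moments are finite by (6). Hölder's inequality with $\nu=q/2$ then yields

$$
\mathbb E[T_j^{q/2}]\le(q/2)^{q/2}\,\mathbb E|\xi_j|^q,\qquad q>2. \tag{7}
$$

*Step 3: the Gaussian vector.* Let $S(t)=\sum_j\xi_j(t)$. Its covariance rate is $B(t)=\sum_jP_j(t)$. Let $\bar B(t)=\mathbb E[B(t)]$, so that $\int_0^\infty\bar B(t)\,dt=\Sigma$.

Let $H(t)$ be the matrix of Lemma 1 for $(B(t),\bar B(t))$. With another independent Brownian motion $W_0$, set $Z(0)=0$ and

$$
dZ(t)=HB^+\,dS(t)+(\bar B-HB^+H^\top)^{1/2}\,dW_0(t),
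$$

where $B^+$ is the pseudoinverse. Lemma 1 implies that $HB^+H^\top\preceq\bar B$ and $HB^+B=H$. The integrals are therefore well defined, and $Z(t)$ is a continuous martingale with deterministic covariance rate $\bar B(t)$. Hence $Z=Z(\infty)\sim\mathcal N(0,\Sigma)$.

This construction does not depend on $u$. By Lemma 1, the martingale $u^\top(S(t)-Z(t))$ has total quadratic variation

$$
Q=\int_0^\infty d_u(B(t),\bar B(t))^2\,dt .
$$

Let $k_0=\lceil\log_2(2+v)\rceil$. Write $Q=Q_1+Q_2$, where $Q_1$ is the integral over $[0,2k_0)$.

*Step 4: the bound on $Q_1$.* Let $\mathcal G_0$ be trivial and let $\mathcal G_k=\mathcal F_{2k}$ for $k\ge1$. Put $B^{(k)}(t)=\mathbb E[B(t)\mid\mathcal G_k]$, taking versions that are jointly measurable in $t$. With $l=\lfloor t/2\rfloor$, we have $B^{(0)}(t)=\bar B(t)$ and $B^{(l+1)}(t)=B(t)$.

Fix $0\le k\le l$. The matrix $\mathbb E[P_j(t)\mid\mathcal G_{k+1}]$ depends only on the $j$-th simplex and Brownian motion. Given $\mathcal G_k$, these matrices are independent across $j$, and their sum $B^{(k+1)}(t)$ has mean $B^{(k)}(t)$. Each has operator norm at most $\mathbb P[T_j>t\mid\mathcal G_{k+1}]$. This is at most $2^{k+1-l}$, by (6) if $k<l$ and trivially if $k=l$.

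Applying Lemma 2 conditionally, the variables

$$
\Delta_k(t)=2^{l-k-1}\,d_u\big(B^{(k+1)}(t),B^{(k)}(t)\big)^2
$$

satisfy $\mathbb E[e^{\Delta_k(t)/30}\mid\mathcal G_k]\le2$. Since $\sum_{k\le l}2^{(k+1-l)/2}\le5$, the triangle and Cauchy–Schwarz inequalities give

$$
d_u(B(t),\bar B(t))^2\le5\sum_{k=0}^l2^{(k+1-l)/2}\Delta_k(t).
$$

Integrating over $t$,

$$
Q_1\le5\sum_{k<k_0}U_k,\qquad U_k=\int_{2k}^\infty2^{(k+1-\lfloor t/2\rfloor)/2}\Delta_k(t)\,dt .
$$

The variable $U_k$ is $\mathcal G_{k+1}$-measurable, and its weight function has integral at most $10$. Jensen's inequality gives $\mathbb E[e^{U_k/300}\mid\mathcal G_k]\le2$. By successive conditioning,

$$
\mathbb E\,e^{Q_1/1500}\le2^{k_0}\le2(2+v). \tag{8}
$$

*Step 5: the bound on $Q_2$.* The function $m(t)=u^\top\bar B(t)u$ is nonincreasing and has integral $u^\top\Sigma u$, so $m(2)\le u^\top\Sigma u/2$. By (7), for every $q>2$ we also have

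$$
m(2)\le\sum_j\mathbb P[T_j>2]\le\tfrac12q^{q/2}\sum_j\mathbb E|\xi_j|^q .
$$

Thus $m(2)\le v/2$. Since $P_j(s+2)\preceq P_j(s)\mathbb 1(T_j>s+2)$, (6) gives $m(s+2)\le m(s)/2$. Hence $m(2k_0)\le2^{-k_0}v\le1$.

Let $c_j=u^\top P_j(2k_0)u\in[0,1]$ and $L=\sum_jc_j(T_j-2k_0)_+$. Then

$$
\int_{2k_0}^\infty u^\top B(t)u\,dt\le L,\qquad \mathbb E[L]\le\sum_j\mathbb E[c_j]\le1,
$$

where the second bound uses (5). Because $d_u(B,\bar B)^2\le2u^\top Bu+2u^\top\bar Bu$, we obtain $Q_2\le2L+2$.

By (6),

$$
\mathbb E\big[e^{(T_j-2k_0)_+/8}\mid\mathcal F_{2k_0}\big]\le\sum_{l\ge1}2^{-l}e^{l/4}\le2 .
$$

Convexity gives $e^{c_jy}\le1+c_j(e^y-1)$. The summands of $L$ are independent, so $\mathbb E\,e^{L/8}\le\prod_j(1+\mathbb E[c_j])\le e$. Therefore

$$
\mathbb E\,e^{Q_2/16}\le e^{9/8}. \tag{9}
$$

*Step 6: conclusion.* By (8), (9) and Cauchy–Schwarz, $\mathbb E\,e^{Q/3000}\le2(2+v)$. With $y=3000\{x+\log(2+v)\}$, this gives $\mathbb P[Q>y]\le2e^{-x}$. The exponential inequality for continuous martingales gives

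$$
\mathbb P\big[|u^\top(S-Z)|>\sqrt{2xy},\ Q\le y\big]\le2e^{-x}.
$$

Adding the two bounds and using $\sqrt{6000}<80$ completes the proof. $\square$

### Proof of Theorem 1

Rescale so that $b=1$, and omit the argument $a$ when it is clear. Then $\tau\ge1\ge|\mu|$, $\tau\rho\le\sqrt\rho$ and $\tau\rho\le\delta$. Put $x=t\log K$. Each probabilistic bound below fails in a given cell with probability at most $4e^{-x}$. They therefore all hold in every cell with probability at least $1-CK^{1-t}$.

*Step 1: moments.* For a function $\phi$, define

$$
X_j(a;\phi)=\bar N(a)^{-1}\sum_{(i,g)\in\mathcal C_j}\phi(Y_{ig})\mathbb 1_{ig}(a).
$$

For $q\ge1$, Hölder's inequality gives $|X_j(a;\phi)|^q\le w_j(a)^{q-1}X_j(a;|\phi|^q)$. By (2), $w_j(a)\le1/M(a)$. Hence

$$
\sum_j\mathbb E|X_j(a;\phi)|^q\le M(a)^{1-q}\int|\phi|^q\,dF_a . \tag{10}
$$

Let $V_j(a)=X_j(a;\psi_a-\mu(a))$ and $V=\sum_jV_j$. For finite $p$,

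$$
\int|y-\psi_a(y)|\,dF_a\le\tau^{1-p}=\tau\rho,\qquad \int|y-\psi_a(y)|^2\,dF_a\le\tau^{2-p}=\tau^2\rho .
$$

For $p=\infty$ both integrals vanish. Also, $|\psi_a(y)-\mu|\le\min\{2\tau,|y-\mu|\}$. With (10), this gives in every cell

$$
|V_j|\le2\tau w_j,\qquad|\mathbb E V|\le\tau\rho,\qquad\sum_j\mathbb E V_j^2\le\frac1M,\qquad\sum_j\mathbb E(X_j-V_j)^2\le\frac{(\tau\rho)^2}{\log K}. \tag{11}
$$

*Step 2: linearization.* Let $R=N/\bar N-1=\sum_j(w_j-\mathbb Ew_j)$. Its summands are bounded by $1/M$, and its variance is at most $1/M$. By (4) and (11),

$$
|R|+|V|\le Ct\sqrt\rho . \tag{12}
$$

The identity $(\tilde\mu-\mu)(1+R)=V$ holds even when the cell is empty. It implies

$$
\tilde\mu-\mu-V=-VR+(\tilde\mu-\mu)R^2 .
$$

Since $|\tilde\mu-\mu|\le2\tau$,

$$
|\tilde\mu-\mu-V|\le Ct^2\tau\rho . \tag{13}
$$

Together, (12) and (13) prove the first bound in (3).

*Step 3: coupling.* Let $\Lambda=\operatorname{diag}(M(a)/(4\tau(a)))$. By (2) and (11), the vector $\Lambda V_j$ has Euclidean norm at most $1/2$. Theorem 4 therefore applies to $\xi_j=\Lambda(V_j-\mathbb EV_j)$. Take $u$ to be the $a$-th coordinate vector.

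If $p=\infty$, (11) gives $v\le M(a)$. If $p<\infty$, then (10) and $\int|y-\mu|^p\,dF_a\le2^p$ give

$$
\sum_j\mathbb E|\xi_j(a)|^p\le2^p\Big(\frac M{4\tau}\Big)^pM^{1-p}\,2^p=M\tau^{-p}=\log K .
$$

It follows that $\sum_j\mathbb E|\xi_j|^p\le K^{p/2}\log K$, and so $\log(2+v)\le C\log K$.

Draw the Gaussian vector of Theorem 4 from its conditional law given $\sum_j\xi_j$, and multiply it by $\Lambda^{-1}$. In both cases this produces $Z'\sim\mathcal N(0,\sum_j\mathbb V[V_j])$ with

$$
|V-\mathbb EV-Z'|\le\frac{320\,\tau}{M}\sqrt{x\{x+\log(2+v)\}}\le Ct\delta \tag{14}
$$

in every cell.

Next draw $Z$ given $Z'$ so that $(Z',Z)$ is centered Gaussian with the covariance matrix of $\sum_j(V_j,X_j)$. Then $Z\sim\mathcal N(0,\Omega)$. The last bound in (11) and the Gaussian tail bound give $|Z-Z'|\le\sqrt{2t}\,\tau\rho$ in every cell. Combining this with (13), (14) and $|\mathbb EV|\le\tau\rho$ proves the second bound in (3).

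*Step 4: ordinary cell means.* Let $p<\infty$ and $L_j(a)=X_j(a;\phi)$ with $\phi(y)=|y-\psi_a(y)|$. Rosenthal's inequality for independent nonnegative variables and (10) give

$$
\mathbb E\Big(\sum_jL_j\Big)^p\le C\Big\{\Big(\sum_j\mathbb EL_j\Big)^p+\sum_j\mathbb EL_j^p\Big\}\le C\{(\tau\rho)^p+M^{1-p}\}\le C\delta^p .
$$

Summing over cells shows that $\max_a\sum_jL_j(a)/\delta(a)=O_{\mathbb P}(K^{1/p})$. In a nonempty cell, $|\hat\mu-\tilde\mu|\le\sum_jL_j/(1+R)$. If $\bar\rho\to0$, then $\max_a|R(a)|\to_{\mathbb P}0$ by (12), and the last claim follows. $\square$

### Proof of Corollary 1

Part (a) is Theorem 1 with $M(a)=G\pi(a)$.

With groups as clusters, (12) shows that $N(a)/(G(n+1)\pi(a))\to_{\mathbb P}1$ uniformly in $a$. Hence $\min_aN(a)\ge\underline N/2$ with probability tending to one. On this event, apply Theorem 1 conditionally on the assignments, as in Example 1. The constants in its proof do not depend on the assignments, so (b) follows.

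For (c), take $p=6$ and $\zeta_a=\sqrt{N(a)}\,Z(a)/\sigma(a)$. Off the event above, use arbitrary independent standard normal variables. Since $\sigma(a)$ is bounded below, the two parts of Theorem 1 bound the error by

$$
O_{\mathbb P}\big(K^{1/6}(\log K)^{5/6}\underline N^{-1/3}\big).
$$

The condition $K=O(\underline N)$ gives the result. $\square$

### Proof of Theorem 2

Take $b=1$. Let $a_1,\dots,a_k$ be the cells in the hypothesis, so that $K^\gamma\le k\le K$. Choose $\kappa\ge3$, depending only on $\gamma$, such that

$$
6\sqrt{\kappa\log\kappa/\gamma}\le(\kappa-1)/16 .
$$

Choose $K_0$ so that $\log k\ge\kappa$, and define

$$
\varepsilon=\frac{\gamma\log k}{4\underline M\,\kappa\log\kappa},\qquad y_0=(\kappa\varepsilon)^{-1/p},\qquad\theta=(\kappa-1)\varepsilon y_0 .
$$

Then $\kappa\varepsilon\le1/4$ and $\theta/4\ge c\bar\rho^{\,1-1/p}$ for a suitable $c>0$.

Under model $\mathbb P_l$, $1\le l\le k$, every unit of cluster $j$ has potential outcome $y_0\chi_j(a)$ in cell $a$. The $\chi_j(a)$ are independent Bernoulli variables, independent of the assignments. Their success probability is $\kappa\varepsilon$ at $a_l$, $\varepsilon$ at the other listed cells, and zero elsewhere. Let $\mathbb P_0$ use $\varepsilon$ at every listed cell. All of these models satisfy Assumptions 1 and 2.

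The data reveal $\chi_j(a)$ exactly when $w_j(a)>0$. The Kullback–Leibler divergence between the laws of the data is therefore

$$
\mathrm{KL}(\mathbb P_l\|\mathbb P_0)=J(a_l)\,\mathrm{KL}\big(\mathrm{Ber}(\kappa\varepsilon)\,\|\,\mathrm{Ber}(\varepsilon)\big)\le\frac{\underline M}{\gamma}\,\kappa\varepsilon\log\kappa=\frac{\log k}4 .
$$

The mean vectors of $\mathbb P_1,\dots,\mathbb P_k$ are at distance $\theta$ from one another in the maximum norm. By Fano's inequality, for some $l$,

$$
\mathbb P_l\Big[\max_a|\check\mu(a)-\mu(a)|\ge\theta/2\Big]\ge1-\frac{\frac14\log k+\log2}{\log k}\ge\frac12 .
$$

Under this model, (10) bounds $\Omega_{aa}$ by $y_0^2/\underline M$ times the success probability in cell $a$. The Gaussian maximal inequality then gives

$$
\mathbb E\max_a|Z(a)|\le y_0\sqrt{\frac{\varepsilon}{\underline M}}\Big(\sqrt{2\log(2k)}+\sqrt\kappa\Big)\le3y_0\sqrt{\frac{\varepsilon\log k}{\underline M}}=6\varepsilon y_0\sqrt{\frac{\kappa\log\kappa}\gamma}\le\frac\theta{16}.
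$$

Thus $\max_a|Z(a)|\le\theta/4$ with probability at least $3/4$. Under any coupling, this event and the previous one occur together with probability at least $1/4$. When they do, the remainder is at least $\theta/4$. $\square$

### Proof of Theorem 3

Keep the notation and conventions of the proof of Theorem 1, with $t$ fixed. Let $V^*=\sum_je_jV_j$ and $R^*=\sum_je_jw_j$. In every cell,

$$
(1+R)Z^*=V^*-(\tilde\mu-\mu)R^* . \tag{15}
$$

Given the data, $\Lambda V^*\sim\mathcal N(0,B)$, where $B=\sum_j(\Lambda V_j)(\Lambda V_j)^\top$. Each summand is at most $I$. Let $\bar B=\mathbb E[B]$.

Given the data and the multipliers, draw $Z''$ so that $(\Lambda V^*,\Lambda Z'')$, conditionally on the data, is centered Gaussian with the covariance matrix in Lemma 1. The conditional law of $Z''$ does not depend on the data, so $Z''$ is independent of them. By Lemma 2, each coordinate of $\Lambda(V^*-Z'')$ has conditional variance at most $10x$, except with probability $2e^{-x}$. The Gaussian tail bound gives, in every cell,

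$$
|V^*-Z''|\le\frac{4\tau}{M}\sqrt{20}\,x\le Ct\tau\rho .
$$

Using fresh randomness, draw $Z^\circ$ given $Z''$ so that $(Z'',Z^\circ)$ is centered Gaussian, with covariance equal to the sum of the second moment matrices of the vectors $(V_j,X_j)$. Then $Z^\circ$ is independent of the data, and Assumption 1(b) gives $Z^\circ\sim\mathcal N(0,\Omega)$. By (11), in every cell,

$$
|Z''-Z^\circ|\le\sqrt{2t}\,\tau\rho,\qquad|Z''|\le\sqrt{2t\rho}.
$$

Finally, the conditional variance of $R^*$ is $\sum_jw_j^2\le(1+R)/M$. So $R$, $R^*$, $V^*$ and $\tilde\mu-\mu$, each divided by $\sqrt{\rho(a)}$, are $O_{\mathbb P}(1)$ uniformly in $a$. Since $\bar\rho\to0$, (15) gives $\max_a|Z^*(a)-V^*(a)|/\rho(a)=O_{\mathbb P}(1)$. Adding the three errors proves the theorem. $\square$

### Proof of Corollary 2

By Theorems 1 and 3, there is a positive sequence $\epsilon\to0$ such that

$$
\mathbb P[\|\tilde\mu-\mu-Z\|>\eta/3]+\mathbb P[\|Z^*-Z^\circ\|>\eta/3]\le\epsilon^2 .
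$$

With probability at least $1-\epsilon$, the second event has conditional probability at most $\epsilon$ given the data. Let $z_\beta$ denote the $\beta$-quantile of $\Psi(Z)$. Because $Z^\circ$ is independent of the data, with probability at least $1-\epsilon$,

$$
z_{1-\alpha-\epsilon}-\eta/3\le c^*\le z_{1-\alpha+\epsilon}+\eta/3 .
$$

Consequently,

$$
\begin{aligned}
\mathbb P[\Psi(\tilde\mu-\mu)\le c^*+\eta]&\ge\mathbb P[\Psi(Z)\le z_{1-\alpha-\epsilon}]-o(1)\ge1-\alpha-o(1),\\
\mathbb P[\Psi(\tilde\mu-\mu)\le c^*-\eta]&\le\mathbb P[\Psi(Z)<z_{1-\alpha+\epsilon}]+o(1)\le1-\alpha+o(1).\qquad\square
\end{aligned}
$$

## Appendix C: Proofs of Technical Lemmas

### Proof of Lemma 1

For $\lambda\ge0$, we have $\int_0^\infty\lambda^2(\lambda+r)^{-2}dr=\lambda$. Hence $\int_0^\infty f_r(B)^2dr=B$, and likewise for $\bar B$. The block matrix therefore equals

$$
\int_0^\infty\begin{pmatrix}f_r(B)\\f_r(\bar B)\end{pmatrix}\begin{pmatrix}f_r(B)\\f_r(\bar B)\end{pmatrix}^{\!\top}dr,
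$$

which is positive semidefinite. Evaluating its quadratic form at $(u,-u)$ gives the identity. $\square$

### Proof of Lemma 2

A change of variables gives $d_u(\beta B,\beta\bar B)^2=\beta\,d_u(B,\bar B)^2$, so assume $\beta=1$.

Both $f_r(B)$ and $f_r(\bar B)$ lie between $0$ and $I$, so their difference has operator norm at most one. The resolvent identity also gives

$$
f_r(B)-f_r(\bar B)=r(B+rI)^{-1}\,(B-\bar B)\,(\bar B+rI)^{-1},
$$

and $r(B+rI)^{-1}$ has operator norm at most one. Use the first bound for $r\le x$ and the identity for $r>x$. This yields

$$
d_u(B,\bar B)^2\le x+\Big\|\sum_j(\zeta_j-\mathbb E\zeta_j)\Big\|^2,\qquad\zeta_j(r)=B_j(\bar B+rI)^{-1}u,
$$

where the norm is that of $L^2([x,\infty);\mathbb R^K)$.

The $\zeta_j$ are independent and satisfy $\|\zeta_j\|^2\le\int_x^\infty r^{-2}dr=1/x$. Since $B_j^2\preceq B_j$,

$$
\sum_j\mathbb E\|\zeta_j\|^2\le\int_0^\infty u^\top\bar B(\bar B+rI)^{-2}u\,dr\le1,
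$$

where the last step uses $\int_0^\infty\lambda(\lambda+r)^{-2}dr\le1$ for every eigenvalue $\lambda\ge0$.

By (4), the centered sum has norm at most $\sqrt{2x}+\tfrac43\sqrt x\le3\sqrt x$, except with probability $2e^{-x}$. This proves the tail bound. Integrating it gives

$$
\mathbb E\,e^{d_u(B,\bar B)^2/30}\le1+\int_0^\infty\tfrac13e^{x/3}\cdot2e^{-x}\,dx=2.\qquad\square
$$
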